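# The Price of Unambiguity in Why-Provenance for Datalog Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Why-provenance explains an answer to a Datalog query through the sets of database facts that its proof trees use. Calautti, Livshits, Pieris and Schneider proposed to admit only unambiguous proof trees, in which each fact is derived in a single way. They showed that this does not change the worst-case data complexity of recognizing an explanation. We prove that, barring a collapse of complexity classes, this agreement extends neither to individual queries nor to combined complexity.

For the textbook non-linear program for transitive closure, recognition is in PTIME for arbitrary proof trees but NP-complete for unambiguous ones. For the path accessibility program the roles are reversed. Both programs have two rules, the fewest possible for hardness. We then settle the combined complexity, which those authors left open, for all the query classes and proof-tree classes they considered. In particular, for linear queries unambiguity raises the complexity from PSPACE-complete to NEXPTIME-complete, and the lower bound holds over one fixed database with two facts.

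## 1 Introduction

Datalog is the standard rule-based language for recursive database queries (Abiteboul, Hull, and Vianu 1995). Every answer to a Datalog query is certified by a proof tree, and the database facts at the leaves of that tree form an explanation of the answer. The family of all such explanations is the *why-provenance* of the answer (Buneman, Khanna, and Tan 2001).

Some proof trees are poor explanations, for instance those that derive a fact from itself. This has led to the classes of non-recursive and minimal-depth proof trees (Bourgaux et al. 2022), and to the *unambiguous* proof trees of Calautti et al. (2023). The latter work studied the problem of deciding whether a given set of facts is an explanation. For each of the four kinds of trees, its data complexity is NP-complete for general and for linear queries, and in $\mathrm{AC}_0$ for non-recursive queries. Unambiguity thus appears to come at no computational cost. However, each hardness proof uses a purpose-built linear program, with four to ten rules, and the combined complexity is left open.

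Later work has enumerated unambiguous explanations with SAT solvers (Calautti et al. 2024a), analyzed minimal explanations and explanations with multiplicities (Calautti et al. 2024b), and computed diverse sets of explanations (Calautti, Milani, and Pieris 2026). A related no-repetition condition has been studied for regular path queries (David, Francis, and Marsault 2023). To our knowledge, none of these works answers the following question.

**Main Research Question:** *Does unambiguity remain free of cost when we fix a natural query, or when the query is part of the input?*

**Our Contribution.** Under standard complexity assumptions, the answer is negative in both cases. In Section 4 we consider two classical two-rule queries. The second is the running example of Calautti et al. (2023).

| Data complexity | arbitrary | minimal-depth | non-recursive | unambiguous |
|---|---|---|---|---|
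| non-linear transitive closure | in PTIME | in PTIME | left open | **NP-complete** |
| path accessibility | NP-complete | NP-complete | NP-complete | in PTIME |

The main result here is the hardness of transitive closure. An unambiguous tree can split each pair of vertices at only one midpoint, so pairs become a scarce resource. We use this scarcity to encode an edge-colouring problem.

In Section 5 we determine the combined complexity. Every entry below is a completeness result.

| Combined complexity | arbitrary or minimal-depth trees | non-recursive or unambiguous trees |
|---|---|---|
| all queries | EXPTIME | **NEXPTIME** |
| linear queries | PSPACE | **NEXPTIME** |
| non-recursive queries | PSPACE | PSPACE |

The first column matches the cost of query evaluation. The NEXPTIME lower bound uses the switch gadget of Fortune, Hopcroft, and Wyllie (1980) inside a succinctly described graph, in the spirit of Papadimitriou and Yannakakis (1986).

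Finally, Section 6 records a limit on enumeration. Unless PTIME = NP, the unambiguous explanations of a certain fixed linear query cannot be listed in output-polynomial time.

## 2 Preliminaries

We write $[n]$ for $\{1,\dots,n\}$. All reductions are polynomial-time many-one reductions.

**Databases and Programs.** A *fact* is a relational atom over constants. A *database* $D$ is a finite set of facts, and $\mathsf{dom}(D)$ is its set of constants. A *rule* has the form
$$R_0(\bar x_0)\leftarrow R_1(\bar x_1),\dots,R_k(\bar x_k)$$
with $k\ge1$. It is constant-free, and each variable of its head (on the left) occurs in its body (on the right). A *ground rule* is obtained by replacing the variables with constants of $\mathsf{dom}(D)$.

A *program* $\Sigma$ is a finite set of rules. Predicates that occur in a head are *intensional*, and the others are *extensional*. Databases use extensional predicates only. A program is *linear* if each body has at most one intensional atom. It is *non-recursive* if the graph with arcs from head predicates to body predicates is acyclic.

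**Definition 1 (Proof Tree).** A *proof tree* of a fact $\alpha$ w.r.t. $D$ and $\Sigma$ is a finite rooted tree labelled by facts, with $\alpha$ at the root and facts of $D$ at the leaves. Each internal node and its children are labelled by the head and the body atoms of a ground rule. The *support* of the tree is its set of leaf labels, and its *depth* is the length of a longest branch. ∎

**Datalog Queries.** A *query* is a pair $Q=(\Sigma,R)$ with $R$ intensional. A tuple $\bar t$ is an *answer* over $D$ if $R(\bar t)$ has a proof tree. The classes of all, linear, and non-recursive queries are denoted $\mathsf{Dat}$, $\mathsf{LDat}$, and $\mathsf{NRDat}$.

When the query is part of the input, deciding whether $\bar t$ is an answer is EXPTIME-complete for $\mathsf{Dat}$, and PSPACE-complete for $\mathsf{LDat}$ and $\mathsf{NRDat}$ (Dantsin et al. 2001; Gottlob and Papadimitriou 2003; Vorobyov and Voronkov 1998).

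## 3 Why-Provenance and Refined Proof Trees

We write ALL for the class of all proof trees. A proof tree is:

- *non-recursive* (NR) if no label repeats along a branch;
- *minimal-depth* (MD) if no proof tree of the same fact w.r.t. $D$ and $\Sigma$ has smaller depth;
- *unambiguous* (UN) if nodes with equal labels have isomorphic labelled subtrees.

**Definition 2 (Why-Provenance).** Let $Q=(\Sigma,R)$ and $\star\in\{\mathrm{ALL},\mathrm{NR},\mathrm{MD},\mathrm{UN}\}$. The family $\mathsf{why}_\star(\bar t,D,Q)$ consists of the supports of the proof trees of $R(\bar t)$ w.r.t. $D$ and $\Sigma$ that belong to the class $\star$. ∎

For a class $\mathsf C$ of queries, we study the following problem.

> **PROBLEM:** $\mathsf{WhyProv}_\star[\mathsf C]$
> **INPUT:** A query $Q\in\mathsf C$, a database $D$, a tuple $\bar t$ over $\mathsf{dom}(D)$, and $D'\subseteq D$.
> **QUESTION:** Is $D'\in\mathsf{why}_\star(\bar t,D,Q)$?

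Its complexity is the *combined complexity*. Fixing the query gives the problem $\mathsf{WhyProv}_\star[Q]$, which is in NP for every $Q$ and $\star$ (Calautti et al. 2023).

We use a variant of the compressed DAGs of that work. A *selection* for $\alpha$ consists of a set $F\ni\alpha$ of intensional facts and, for each $\beta\in F$, one ground rule with head $\beta$ and with body facts in $F\cup D$. The graph leading from the selected heads to their body facts must be acyclic. The *support* of the selection is the set of facts of $D$ reachable from $\alpha$ in this graph.

**Lemma 3.** *The following hold for an intensional fact $\alpha$.*

1. *Unambiguous trees are non-recursive, and the converse holds for linear programs. All proof trees of a non-recursive program are non-recursive.*
2. *The supports of unambiguous proof trees of $\alpha$ are exactly the supports of selections for $\alpha$.*
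3. *If $\alpha$ has a proof tree built from a given set of ground rules, then it has an unambiguous one built from that set.*

All proofs not given in the main body are in the appendix.

## 4 Data Complexity of Two Classical Queries

Both queries in this section have two rules, and one rule cannot give hardness. Indeed, a program with a single recursive rule derives nothing. With a single non-recursive rule all proof trees of answers have depth one, so the four problems coincide, and they are in $\mathrm{AC}_0$ (Calautti et al. 2023).

### 4.1 Transitive Closure

Let $Q_{\rm tc}$ be the query with answer predicate $P$ and rules
$$P(x,y)\leftarrow E(x,y),\qquad P(x,y)\leftarrow P(x,z),P(z,y).$$

**Theorem 4.** *$\mathsf{WhyProv}_{\rm UN}[Q_{\rm tc}]$ is NP-complete, even when $D'=D$. For $\star\in\{\mathrm{ALL},\mathrm{MD}\}$, $\mathsf{WhyProv}_\star[Q_{\rm tc}]$ is in PTIME.*

The tractable cases reduce to the directed postman problem. We describe the lower bound.

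**Splittings.** For a directed graph $G=(V,E)$, let $D_G$ be the database of its arcs. An unambiguous tree that uses $E(x,y)$ must derive every occurrence of $P(x,y)$ by the first rule. Hence, if the tree uses all of $D_G$, it applies the second rule only to non-arcs.

**Definition 5 (Splitting).** Let $s\neq t$ be vertices. A *splitting* of $(G,s,t)$ is a set $F\subseteq V^2\setminus E$ with a map $\mu:F\to V$. If $\mu(x,y)=z$, we call $z$ the *midpoint* of $(x,y)$, and $(x,z)$ and $(z,y)$ its *left* and *right child*. We require that:

1. the pair $(s,t)$ and all children lie in $E\cup F$;
2. the child relation is acyclic;
3. every pair of $E\cup F$ other than $(s,t)$ is a child. ∎

**Lemma 6.** *$D_G\in\mathsf{why}_{\rm UN}((s,t),D_G,Q_{\rm tc})$ iff $(G,s,t)$ has a splitting. In a splitting, $F$ contains no pair $(x,x)$.*

**The Colouring Problem.** We are given a bipartite graph with sides $A,C$ and edge set $H\subseteq A\times C$, and integers $k_1,k_2,k_3\ge0$. We ask for a proper edge colouring $H\to\{1,2,3\}$ that uses each colour $i$ exactly $k_i$ times. Asratian and Kamalian (1987, Proposition 3 and its proof) show that this is NP-complete for bipartite multigraphs. A standard gadget removes parallel edges.

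**Lemma 7.** *The colouring problem is NP-hard for simple bipartite graphs.*

We may assume that $k_1+k_2+k_3=|H|$ and $k_i\le|A|$, since otherwise the answer is no.

**From Colourings to Splittings.** Let $X$ be the disjoint union of $A$, $C$ and $\{1,2,3\}$, and let $q=|X|$. For $x\in X$, let $d_x$ be the number of pairs of $H$ with first coordinate $x$. Put $k_x=0$ for $x\in A\cup C$.

Take a prime $p$ with $q^2\le p\le2q^2$, and a set $O=\mathbb Z_3\times\mathbb Z_p$ of new vertices. Choose pairwise disjoint sets $S_x\subseteq O$, for $x\in X$, with
$$|S_x|=q-1-d_x-k_x. \tag{1}$$
This is possible because these numbers are non-negative and sum to at most $q^2$.

Call a pair of distinct elements of $X$ *inner*, and call a pair $(x,o)$ with $o\in S_x$ a *slot*. The graph $G$ has vertex set $X\cup O$, and its arcs are:

- all inner pairs except those in $H$;
- all pairs of $X\times O$ except the slots;
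- all pairs of $O\times X$.

Let $s=(0,p-1)$ and $t=(0,0)$, both in $O$. The construction takes polynomial time. Its correctness is shown in three steps.

• The ***first step*** is a counting argument. By (1), there are just enough slots for every inner arc to be a child. This forces the midpoints of the pairs in $H$ to form a colouring.

**Lemma 8.** *If $(G,s,t)$ has a splitting, then the required colouring exists.*

• The ***second step*** shows that the arcs between $X$ and $O$ can all be used without splitting any pair twice.

**Lemma 9.** *There is a binary tree with root $(s,t)$ whose nodes are distinct pairs of $O\times O$, such that:*

1. *each internal node $(u,v)$ has two children, of the form $(u,w)$ and $(w,v)$;*
2. *there are pairwise disjoint sets $L_1,\dots,L_q$ of leaves such that, in each $L_i$, every $o\in O$ occurs both as a first and as a second coordinate.*

• The ***third step*** combines this tree with a colouring.

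**Lemma 10.** *If the required colouring exists, then $(G,s,t)$ has a splitting.*

Lemmas 6, 7, 8 and 10 give the lower bound of Theorem 4.

### 4.2 Path Accessibility

Let $Q_{\rm acc}$ be the query for path accessibility (Cook 1974), with answer predicate $A$ and rules
$$A(x)\leftarrow S(x),\qquad A(x)\leftarrow A(y),A(z),T(y,z,x).$$

**Theorem 11.** *$\mathsf{WhyProv}_\star[Q_{\rm acc}]$ is NP-complete for $\star\in\{\mathrm{ALL},\mathrm{NR},\mathrm{MD}\}$, and in PTIME for $\star=\mathrm{UN}$.*

Here each database fact determines a ground rule, so a candidate support leaves an unambiguous tree no choice. Other trees may expand different occurrences of a fact differently, which is enough to encode 3SAT.

## 5 Combined Complexity of Why-Provenance

### 5.1 Recursive Queries

**Theorem 12.** *The following hold.*

1. *For $\star\in\{\mathrm{ALL},\mathrm{MD}\}$, $\mathsf{WhyProv}_\star[\mathsf{Dat}]$ is EXPTIME-complete and $\mathsf{WhyProv}_\star[\mathsf{LDat}]$ is PSPACE-complete.*
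2. *For $\star\in\{\mathrm{NR},\mathrm{UN}\}$, both problems are NEXPTIME-complete. Hardness holds even for $D'=D=D_0$, where $D_0=\{B(0,1),\mathrm{Mark}(0)\}$.*

Over a database with one fact, the problem amounts to query evaluation. Thus the second fact accounts for the entire increase in item 2. We describe this lower bound.

**The Tiling Problem.** The input consists of $n\ge1$ in unary, a set $\Theta$ of tiles, a tile $\theta_0$, and a non-empty list $K$ of *forbidden triples* $(e,\theta,\theta')$ with $e\in\{(1,0),(0,1)\}$. The *cells* are the elements of the torus $U=\mathbb Z_{2^n}^2$, ordered lexicographically.

A *tiling* is a map $\tau:U\to\Theta$ with $\tau(0,0)=\theta_0$ such that $(e,\tau(u),\tau(u+e))\notin K$ for all $u$ and $e$. Deciding whether a tiling exists is NEXPTIME-hard (Börger, Grädel, and Gurevich 1997, Theorem 6.1.2). The cited version prescribes an initial segment of the first row. To force that segment from one tile, add numbered copies of its tiles and require each copy but the last to be followed by the next.

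**From Tilings to Simple Paths.** We define a directed graph $\Gamma$ of exponential size. It has a *switch* for each $(u,\kappa)\in U\times K$. Number the switches $1,\dots,\ell$ lexicographically.

There are vertices $a_j,b_j$ for $j\in[\ell+1]$. For $j\in[\ell]$ and $i\in\{0,1\}$, there are vertices $x_j^i,y_j^i,z_j^i$ and arcs
$$a_{j+1}\to y_j^i\to x_j^i\to a_j,\qquad b_j\to x_j^{1-i}\to z_j^i\to b_{j+1},\qquad z_j^i\to y_j^i.$$
This is a compact form of the switch of Fortune, Hopcroft, and Wyllie (1980). We call the arc $z_j^i\to y_j^i$ *lane $i$* of switch $j$.

For each cell $u$ and tile $\theta$, we add a path called *route $(u,\theta)$*. It starts at a new vertex $r_{u,\theta}$ and ends at a new vertex $g_u$ shared by all routes of $u$. Using new connecting arcs, it passes through the following lanes, in an order independent of $u$:

- lane 0 of $(u,\kappa)$, for each $\kappa=(e,\theta,\theta')\in K$;
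- lane 1 of $(u-e,\kappa)$, for each $\kappa=(e,\theta',\theta)\in K$.

Each lane lies on exactly one route. A choice of one route per cell uses both lanes of $(u,\kappa)$ exactly when the chosen tiles realize the forbidden triple $\kappa$ at $u$.

Finally, add the arc $b_{\ell+1}\to r_{(0,0),\theta_0}$. Add $g_u\to r_{u',\theta}$ for every tile $\theta$ whenever $u'$ is the successor of $u$. For the last cell $u$, add the *marked arc* $g_u\to a_{\ell+1}$.

**Lemma 13.** *A tiling exists iff $\Gamma$ has a simple path from $b_1$ to $a_1$ through the marked arc.*

**The Linear Datalog Query.** The graph $\Gamma$ is regular enough to be described by a short program.

**Lemma 14.** *One can construct in polynomial time a linear query $Q$ and a tuple $\bar t$ such that $D_0\in\mathsf{why}_{\rm NR}(\bar t,D_0,Q)$ iff $\Gamma$ has a simple path from $b_1$ to $a_1$ through the marked arc.*

These two lemmas give NEXPTIME-hardness for NR, and Lemma 3(1) transfers it to UN.

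### 5.2 Non-Recursive Queries

Without recursion the four classes of trees have the same complexity.

**Theorem 15.** *$\mathsf{WhyProv}_\star[\mathsf{NRDat}]$ is PSPACE-complete for each $\star\in\{\mathrm{ALL},\mathrm{NR},\mathrm{MD},\mathrm{UN}\}$.*

A selection may still have exponential size. However, polynomially many of its choices suffice to reach all of $D'$, and the remaining choices cannot create a cycle.

## 6 Incremental Computation of Why-Provenance

Calautti et al. (2023) observe very short delays when enumerating unambiguous explanations. No algorithm can guarantee polynomial delay in general, unless PTIME = NP.

**Proposition 16.** *There is a linear query $Q$ such that, unless PTIME = NP, $\mathsf{why}_{\rm UN}(\bar t,D,Q)$ cannot be listed in time polynomial in the total size of the input and the output.*

*Proof.* It is NP-hard to decide whether a directed graph has a simple path from $s$ to $t$ through a given arc $(u^*,v^*)$ (Fortune, Hopcroft, and Wyllie 1980). We make every proof tree use all other arcs, by a device from the Hamiltonian-cycle reduction of Calautti et al. (2023). The query has answer predicate $R$ and rules
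$$\begin{aligned}
L(i)&\leftarrow \mathrm{First}(i), & L(j)&\leftarrow L(i),\mathrm{Arc}(x,y,i,j),\\
R(x)&\leftarrow L(i),\mathrm{Start}(i,x), & R(y)&\leftarrow R(x),\mathrm{Arc}(x,y,i,j),\\
R(y)&\leftarrow R(x),\mathrm{Mark}(x,y).
\end{aligned}$$
Let $(u_1,v_1),\dots,(u_m,v_m)$ be the other arcs. The database $D$ consists of $\mathrm{First}(1)$, $\mathrm{Start}(m+1,s)$, $\mathrm{Mark}(u^*,v^*)$, and $\mathrm{Arc}(u_i,v_i,i,i+1)$ for $i\in[m]$.

A proof tree of $R(t)$ derives $L(1),\dots,L(m+1)$ and then follows a walk from $s$ to $t$. It uses all of $D$ except possibly the Mark fact, so there are at most two explanations. By Lemma 3(1), the tree is unambiguous iff the walk is a simple path. An output-polynomial algorithm would therefore run in polynomial time, and it would output $D$ iff the required path exists. ∎

## 7 Conclusions

The equal worst-case data complexity of arbitrary and unambiguous proof trees hides substantial differences. Unambiguity makes explanations NP-hard to recognize for non-linear transitive closure, and makes them tractable for path accessibility. In combined complexity, arbitrary trees cost no more than query evaluation, while unambiguous trees reach NEXPTIME with linear recursion alone.

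We have not determined the complexity of $\mathsf{WhyProv}_{\rm NR}[Q_{\rm tc}]$. It would also be useful to know whether Theorem 4 holds for graphs of bounded degree, since our reduction needs vertices adjacent to most of the graph.

## References

Abiteboul, S.; Hull, R.; and Vianu, V. 1995. *Foundations of Databases*. Addison-Wesley.

Asratian, A. S., and Kamalian, R. R. 1987. Interval colorings of edges of a multigraph. *Applied Mathematics* 5:25–34. English translation: arXiv:1401.8079.

Börger, E.; Grädel, E.; and Gurevich, Y. 1997. *The Classical Decision Problem*. Springer.

Bourgaux, C.; Bourhis, P.; Peterfreund, L.; and Thomazo, M. 2022. Revisiting semiring provenance for Datalog. In *KR*.

Buneman, P.; Khanna, S.; and Tan, W. C. 2001. Why and where: A characterization of data provenance. In *ICDT*.

Calautti, M.; Livshits, E.; Pieris, A.; and Schneider, M. 2023. The complexity of why-provenance for Datalog queries. arXiv:2303.12773.

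Calautti, M.; Livshits, E.; Pieris, A.; and Schneider, M. 2024a. Computing the why-provenance for Datalog queries via SAT solvers. In *AAAI*.

Calautti, M.; Livshits, E.; Pieris, A.; and Schneider, M. 2024b. Below and above why-provenance for Datalog queries. *Proc. ACM Manag. Data*. doi:10.1145/3695829.

Calautti, M.; Milani, M.; and Pieris, A. 2026. Diverse why-provenance for Datalog queries. arXiv:2610.24707.

Cook, S. A. 1974. An observation on time-storage trade off. *J. Comput. Syst. Sci.* 9(3).

Dantsin, E.; Eiter, T.; Gottlob, G.; and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Comput. Surv.* 33(3).

David, C.; Francis, N.; and Marsault, V. 2023. Run-based semantics for RPQs. In *KR*.

Edmonds, J., and Johnson, E. L. 1973. Matching, Euler tours and the Chinese postman. *Math. Program.* 5.

Fortune, S.; Hopcroft, J.; and Wyllie, J. 1980. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.* 10.

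Gottlob, G., and Papadimitriou, C. 2003. On the complexity of single-rule datalog queries. *Inf. Comput.* 183(1).

Papadimitriou, C., and Yannakakis, M. 1986. A note on succinct representations of graphs. *Inf. Control* 71(3).

Vorobyov, S., and Voronkov, A. 1998. Complexity of nonrecursive logic programs with complex values. In *PODS*.

## A Refined Proof Trees

**Proof of Lemma 3.** (1) A finite tree is not isomorphic to a proper subtree of itself, so unambiguous trees are non-recursive. For a linear program, all intensional nodes lie on one branch. In a non-recursive tree only leaves can then share a label, so the tree is unambiguous. For a non-recursive program, no predicate repeats along a branch.

(2) In an unambiguous tree, nodes with the same label have the same child labels and the same height. For each intensional label, select a ground rule applied at one of its nodes. Heights decrease from heads to bodies, so this is a selection, and it has the same support. Conversely, unfolding a selection from $\alpha$ gives a finite tree with the same support, in which each subtree is determined by its root label.

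(3) Apply the given ground rules bottom-up, one at a time. Select for each derived fact the rule that first produces it, and unfold this selection. ∎

## B Data Complexity of Two Classical Queries

### B.1 Transitive Closure

#### Upper Bounds

A proof tree of $P(s,t)$ is a non-empty walk from $s$ to $t$ together with a binary bracketing of its steps. Its support is the arc set of the walk. For a walk of length $k$, the least depth over all bracketings is $1+\lceil\log_2k\rceil$.

We compute the least length $k^*$ of a non-empty walk from $s$ to $t$ with arc set exactly $D'$, as in Edmonds and Johnson (1973). Reject unless the graph $D'$ is non-empty, is weakly connected, and contains $s$ and $t$.

By Euler's theorem, the vectors of arc multiplicities of such walks are exactly the integer vectors $(f_e)_{e\in D'}$ with all $f_e\ge1$ and with net outflow $\mathbf 1_{v=s}-\mathbf 1_{v=t}$ at each vertex $v$. A minimum-cost flow computation therefore finds $k^*$, or shows that no such walk exists.

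For ALL, accept iff the walk exists. For MD, let $d$ be the length of a shortest non-empty walk from $s$ to $t$ in $D$, and require in addition that $\lceil\log_2k^*\rceil=\lceil\log_2d\rceil$. ∎

#### Lower Bound

**Proof of Lemma 6.** Take a selection for $P(s,t)$ with support $D_G$, and discard the facts not reachable from $P(s,t)$. The fact $E(x,y)$ occurs only in the ground rule $P(x,y)\leftarrow E(x,y)$. That rule is therefore selected for every arc $(x,y)$. The remaining selected facts correspond to non-arcs and use the second rule. They define a splitting.

Conversely, a splitting defines a selection, using the first rule on $E$ and the second on $F$. By conditions 2 and 3, repeatedly passing from a pair to a parent ends at $(s,t)$. Thus every arc is reachable and the support is $D_G$. The equivalence follows from Lemma 3(2).

If $(x,x)$ were a child, its parent would be $(x,y)$ or $(y,x)$ with midpoint $x$. That parent would be its own other child, contradicting acyclicity. Since $s\ne t$, condition 3 gives $(x,x)\notin F$. ∎

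**Proof of Lemma 7.** Start with a bipartite multigraph with $m$ edges. Replace each edge $ac$ as follows: take a fresh copy of $K_{3,3}$, delete one of its edges $a'c'$, and add $ac'$ and $a'c$. The result is simple and bipartite.

In a proper 3-edge-colouring, each of the six new vertices meets every colour once. Counting the edges of one colour from each side of the gadget shows that $ac'$ and $a'c$ have the same colour. The gadget then has four edges of this colour and three of each other colour.

Conversely, any colour on $ac$ extends to the gadget: colour $K_{3,3}$ properly so that $a'c'$ has that colour, and give it to $ac'$ and $a'c$. Adding $3m$ to each $k_i$ thus yields an equivalent instance. ∎

**Proof of Lemma 8.** Let $(F,\mu)$ be a splitting. By Lemma 6, each member of $F$ is a pair of $H$, a slot, or a pair of $O\times O$. For $x\in X$, define:

- $d'_x$, the number of pairs of $H\cap F$ with first coordinate $x$;
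- $m_x$, the number of pairs of $H\cap F$ with midpoint $x$;
- $I_x$, the number of occurrences of inner pairs with first coordinate $x$ as children, counted over all members of $F$ and both sides.

There are $q-1-d_x+d'_x$ inner pairs in $E\cup F$ with first coordinate $x$. Each is a child at least once, because $(s,t)$ is not inner.

If an inner pair $(x,y)$ is a left child, its parent has first coordinate $x$. There are at most $d'_x+|S_x|$ such parents.

If it is a right child, its parent has midpoint $x$ and second coordinate in $X$. Such a parent belongs to $H\cap F$, so there are at most $m_x$ of them. Hence
$$q-1-d_x+d'_x\ \le\ I_x\ \le\ d'_x+|S_x|+m_x. \tag{2}$$

By (1), this gives $m_x\ge k_x$ for all $x\in X$. On the other hand,
$$\sum_{x\in X}m_x\ \le\ |H\cap F|\ \le\ |H|\ =\ \sum_{x\in X}k_x.$$
Therefore $H\subseteq F$ and $m_x=k_x$ for all $x$. So $\mu$ maps $H$ to $\{1,2,3\}$, taking each value $i$ exactly $k_i$ times.

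Moreover, (2) holds with equality, so no inner pair is a child twice. Distinct edges $(a,c)$ and $(a,c')$ with the same midpoint $i$ would share the child $(a,i)$. Distinct edges $(a,c)$ and $(a',c)$ with midpoint $i$ would share $(i,c)$. Thus $\mu$ is a proper colouring of $H$. ∎

**Proof of Lemma 9.** Let $O_j=\{j\}\times\mathbb Z_p$ for $j\in\mathbb Z_3$, and note that $q+1\le p-1$. For $d\in[q+1]$, let $W_{j,d}$ be the sequence $w_0,\dots,w_{p-1}$ with $w_i=(j,id)$. It lists $O_j$ without repetition, since $p$ is prime. Its *steps* are the pairs $(w_{i-1},w_i)$ for $i\in[p-1]$.

To *expand* a leaf $(u,v)\in O_{j-1}^2$ along $W_{j,d}$, give it the children $(u,w_{p-1})$ and $(w_{p-1},v)$. Then, for $i=p-1,\dots,1$, give $(u,w_i)$ the children $(u,w_{i-1})$ and $(w_{i-1},w_i)$. The new leaves are
$$(u,w_0),\ (w_0,w_1),\ \dots,\ (w_{p-2},w_{p-1}),\ (w_{p-1},v). \tag{3}$$

Start with the single node $(s,t)$ and expand it along $W_{1,1}$. For every other $(j,d)$, expand the pair $((j-1,d-1),(j-1,d))$ along $W_{j,d}$. This pair is the $d$-th step of $W_{j-1,1}$. Treating $(2,1)$ first, then $(0,1)$, and then the rest ensures that each of these pairs is a leaf when its turn comes.

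We check that no pair is created twice. An expansion with index $j$ creates pairs in $O_{j-1}\times O_j$, in $O_j\times O_{j-1}$, and in $O_j^2$. As $j$ ranges over $\mathbb Z_3$, these are nine disjoint sets, so we may fix $j$. The pairs $(u,v)$ expanded for different $d$ have distinct $u$ and distinct $v$. This includes the case $j=1$, where one of them is $(s,t)$. Hence there is no repetition in the first two sets.

In the third set, a step of $W_{j,d}$ has difference $d$, so different sequences have no common step. Finally, no step ends in $(0,0)$, so the root is not created again.

For $i\in[q]$, let $L_i$ consist of the leaves (3) created along $W_{0,i+1}$, $W_{1,i+1}$ and $W_{2,i+1}$. None of them is expanded later. By (3), they contain every element of $O$ in both coordinates. ∎

**Proof of Lemma 10.** Let $F$ consist of $H$, all slots, and all nodes of the tree of Lemma 9. These are non-arcs. We define $\mu$ on each of the three parts.

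*Pairs of $H$.* Let $\mu(a,c)$ be the colour of $(a,c)$. The children are inner arcs, and they are all distinct because the colouring is proper. Exactly $d_x+k_x$ of them have first coordinate $x$.

*Slots.* By (1), exactly $|S_x|$ inner pairs with first coordinate $x$ are not yet children. These include the pairs of $H$ that start at $x$. Match them bijectively with $S_x$, and put $\mu(x,o)=y$ if $(x,y)$ is matched with $o$. The right child $(y,o)$ is an arc, because $S_x\cap S_y=\emptyset$. Now every inner pair is a child.

*Nodes of the tree.* Internal nodes receive the midpoints given by the tree. Write $X=\{x_1,\dots,x_q\}$. Leaves in $L_i$ receive the midpoint $x_i$, and all other leaves receive $x_1$. The children of the leaves are arcs or slots. By Lemma 9(2), they include every pair of $O\times X$ and of $X\times O$.

Conditions 1 and 3 of Definition 5 follow. For condition 2, a chain of children first descends the tree, then visits at most one slot, then at most one pair of $H$, and ends at an arc. So the child relation is acyclic. ∎

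### B.2 Path Accessibility

We prove Theorem 11.

#### Upper Bound for UN

A fact $S(x)$ or $T(y,z,x)$ occurs in exactly one ground rule, whose head is $A(x)$. By Lemma 3(2), $D'$ is an unambiguous explanation of $A(t)$ iff the following conditions hold:

- $t\in\mathsf{dom}(D')$, and each constant of $D'$ is the last argument of exactly one fact of $D'$;
- the graph on $\mathsf{dom}(D')$ with arcs $x\to y$ and $x\to z$ for each $T(y,z,x)\in D'$ is acyclic, and all its vertices are reachable from $t$.

Both conditions can be checked in polynomial time.

#### Lower Bound

Our database contains $S(\top)$ for a special constant $\top$. We represent a *production* $x\Rightarrow y_1\cdots y_k$, with $k\ge0$, by fresh constants $z_0,\dots,z_k$ and the facts
$$T(z_0,\top,x),\qquad T(y_j,z_j,z_{j-1})\ \ (j\in[k]),\qquad S(z_k).$$
Once a node $A(x)$ at depth $h$ uses the first fact, it must use all of them. Apart from an auxiliary node $A(\top)$, this creates one node $A(y_j)$ at depth $h+j+1$ for each $j$. The leaf $S(z_k)$ has depth $h+k+2$.

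Take a 3CNF formula with variables $v_1,\dots,v_n$ and $m$ clauses, each over three distinct variables. The database $D$ represents the following productions, each with its own fresh constants:

- $r\Rightarrow v_1v_1v_1\cdots v_nv_nv_n\,\top^{m+2}$;
- for each variable $v$, a positive production $v\Rightarrow$ (the clauses containing the literal $v$) and a negative production $v\Rightarrow$ (the clauses containing $\neg v$);
- for each clause $c$, four productions from $c$ to the empty word.

A proof tree of $A(r)$ has support $D$ iff it uses every production. Each $A(v)$ occurs exactly three times. To use both productions of $v$, the tree must use one once and the other twice. Declare true the literal whose production is used twice. Every truth assignment can be obtained in this way.

A clause with $j$ true literals then occurs exactly $3+j$ times. Its four productions can all be used iff $j\ge1$. Hence $D\in\mathsf{why}_{\rm ALL}((r),D,Q_{\rm acc})$ iff the formula is satisfiable.

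The dependencies among constants are acyclic, so every proof tree is non-recursive. The production of $r$ gives a leaf at depth $3n+m+4$. Variable nodes have depth at most $3n+1$ and clause nodes at most $3n+m+2$, so no leaf is deeper. All proof trees of $A(r)$ therefore have the same depth, and the reduction also works for NR and MD. ∎

## C Combined Complexity of Why-Provenance

We prove Theorems 12 and 15. Let $N$ be the number of facts over the predicates of $\Sigma$ and the constants of $D$. Both $N$ and the number of ground rules are at most exponential in the input size. Supports are non-empty, so we assume $D'\ne\emptyset$.

### C.1 Recursive Queries

#### Upper Bounds

**ALL and MD, all queries.** Let $\mathcal W_i(\beta)$ be the family of supports of proof trees of $\beta$ of depth at most $i$. Initially $\mathcal W_0(\beta)=\{\{\beta\}\}$ for $\beta\in D$, and it is empty otherwise. To obtain $\mathcal W_{i+1}(\beta)$, add to $\mathcal W_i(\beta)$ all sets $D_1\cup\dots\cup D_k$ such that $\beta\leftarrow\beta_1,\dots,\beta_k$ is a ground rule and $D_j\in\mathcal W_i(\beta_j)$ for all $j$.

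Each round takes exponential time, and the families stabilize within $N2^{|D|}$ rounds. For ALL, test whether $D'$ belongs to the final family of $R(\bar t)$. For MD, use the first non-empty family $\mathcal W_i(R(\bar t))$, and reject if there is none.

**ALL and MD, linear queries.** Guess the ground rules along the single intensional branch, starting at $R(\bar t)$. Store only the current fact and the set of database facts used so far. This decides ALL in NPSPACE = PSPACE.

A binary counter lets the same procedure enforce a depth bound. By Lemma 3(1) and (3), the minimal depth is at most $N$ whenever a proof tree exists. We find it by trying each bound, without restricting the support. We then search for a tree within that bound with support $D'$.

**UN.** Guess a selection, which has exponential size, and check it and its support. By Lemma 3(2), this is a NEXPTIME algorithm.

**NR.** We use the idea of keeping one branch per fact, from the NP upper bound of Calautti et al. (2023). A *skeleton for $D'$* is defined like a proof tree of $R(\bar t)$, except that it may have *open leaves* labelled by intensional facts. Its set of extensional leaf labels must be exactly $D'$.

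Take a proof tree with support $D'$ and depth $h$. Keep one branch ending in each fact of $D'$, together with all children of the nodes on these branches. This gives a skeleton with at most
$$|D'|(h+1)(b+1) \tag{4}$$
nodes, where $b$ is the largest body size. For a non-recursive tree we have $h<N$.

Guess a skeleton within this bound, and check that no label repeats on a branch. For each open leaf, check by a fixpoint computation that its label is derivable from $D'$ using only ground rules that mention no label of its proper ancestors. These checks take exponential time.

The skeleton of a non-recursive tree with support $D'$ passes the checks. Conversely, by Lemma 3 the derivations of the open leaves can be chosen non-recursive. Attaching them to the skeleton gives a non-recursive tree with support $D'$.

#### Lower Bounds

**From Query Evaluation.** Given $Q=(\Sigma,R)$, $D$ and $\bar t$, let $\bar c$ list $\mathsf{dom}(D)$. Form the ground rule with head $\mathrm{Ans}(\bar c)$, for a new predicate $\mathrm{Ans}$, whose body consists of $R(\bar t)$ and all facts of $D$. Replace each constant by its own variable, and add the resulting rule to $\Sigma$. This preserves linearity and non-recursiveness.

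The fact $\mathrm{Ans}(\bar c)$ has a proof tree iff $\bar t$ is an answer to $Q$, and every such tree has support $D$. If there is a proof tree, there is one of minimal depth, and by Lemma 3 there is one that is unambiguous and non-recursive. So evaluation reduces to each of the four problems. This proves the lower bounds in Theorem 12(1) and Theorem 15.

**Proof of Lemma 13.** Given a tiling $\tau$, choose the routes $(u,\tau(u))$. Each switch $j$ has a lane $i_j$ that they do not use. Form a path as follows:

1. follow $b_j\to x_j^{1-i_j}\to z_j^{i_j}\to b_{j+1}$ for $j=1,\dots,\ell$;
2. follow the chosen routes in order, and then the marked arc;
3. follow $a_{j+1}\to y_j^{i_j}\to x_j^{i_j}\to a_j$ for $j=\ell,\dots,1$.

No vertex is repeated, so this path is simple.

Conversely, remove the marked arc from a simple path as in the statement. We obtain vertex-disjoint paths $\pi_1$, from $b_1$ to the last vertex $g_u$, and $\pi_2$, from $a_{\ell+1}$ to $a_1$. Suppose that $b_j\in\pi_1$ and $a_j\in\pi_2$ for some $j\le\ell$, as is the case for $j=1$. Then:

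1. The predecessor of $a_j$ on $\pi_2$ is $x_j^i$ for some $i$.
2. The in-neighbours of $x_j^i$ are $b_j\in\pi_1$ and $y_j^i$. So its predecessor is $y_j^i$.
3. The successor of $b_j$ on $\pi_1$ must be $x_j^{1-i}$.
4. The out-neighbours of $x_j^{1-i}$ are $a_j\in\pi_2$ and $z_j^i$. So $\pi_1$ continues to $z_j^i$.
5. The out-neighbours of $z_j^i$ are $y_j^i\in\pi_2$ and $b_{j+1}$. So $\pi_1$ continues to $b_{j+1}$.
6. The in-neighbours of $y_j^i$ are $z_j^i\in\pi_1$ and $a_{j+1}$. So its predecessor on $\pi_2$ is $a_{j+1}$.

By induction, $\pi_2$ and the part of $\pi_1$ up to $b_{\ell+1}$ occupy all vertices $a_j,b_j,x_j^0,x_j^1$. They also occupy both ends of one lane in every switch.

The rest of $\pi_1$ begins with $r_{(0,0),\theta_0}$. It could leave a route early only by an arc $z_j^i\to b_{j+1}$ or $y_j^i\to x_j^i$, and the heads of these arcs are occupied. It therefore follows one complete route for each cell. It never uses both lanes of a switch, so these routes define a tiling. ∎

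**Proof of Lemma 14.** Write each vertex of $\Gamma$ as a pair $(\sigma,u)$ of a *type* and a cell. There are eight types for each $\kappa\in K$, corresponding to $a,b,x^0,x^1,y^0,y^1,z^0,z^1$. There is one type for the vertices $r_{u,\theta}$ of each tile $\theta$, and one for the vertices $g_u$. Two further types represent $a_{\ell+1}$ and $b_{\ell+1}$, which we place at the last cell.

The arcs of $\Gamma$ form polynomially many families
$$\{(\sigma,u)\to(\sigma',u') : (u,u')\in\rho\}.$$
Here $\rho$ is a translation by a vector in $\{-1,0,1\}^2$, the lexicographic successor relation, its inverse, or a single pair. Indeed, consecutive switches lie in equal or consecutive cells, and the lanes of route $(u,\theta)$ lie in the cells $u$, $u-(1,0)$ and $u-(0,1)$. The marked arc is a family of its own.

Write cells as words of $2n$ bits. A *pattern* is a pair of words over $0$, $1$ and variables, with the same variables in both words. It denotes all pairs obtained by substituting bits for the variables. The successor relation on $k$-bit numbers is the union of the patterns
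$$(\bar w\,0\,1^i,\ \bar w\,1\,0^i),\qquad 0\le i<k,$$
where $\bar w$ consists of $k-i-1$ distinct variables. Adding $(1^k,0^k)$ gives the increment modulo $2^k$. Swapping the words gives inverses, and a pattern $(\bar w,\bar w)$ gives the identity. Concatenating patterns with disjoint variables handles the two coordinates of a cell. Hence each $\rho$ is a union of $O(n^2)$ patterns, computable in polynomial time.

Introduce a $2n$-ary predicate $R_\sigma$ for each type. In all patterns, replace $0$ and $1$ by two new variables $v_0$ and $v_1$. For each pattern $(\bar p,\bar p')$ of a family from $\sigma$ to $\sigma'$, add the rule
$$R_{\sigma'}(\bar p')\leftarrow R_\sigma(\bar p),\ B(v_0,v_1).$$
In the rule for the marked arc, add $\mathrm{Mark}(v_0)$ to the body. For the type $\sigma$ of $b_1$, add
$$R_\sigma(v_0,\dots,v_0)\leftarrow B(v_0,v_1).$$
The answer predicate is that of the type of $a_1$, and $\bar t=(0,\dots,0)$. The program is linear and constant-free.

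Over $D_0$, the atom $B(v_0,v_1)$ forces $v_0=0$ and $v_1=1$. Read from the bottom up, the sequences of intensional labels of the proof trees of the answer fact are exactly the walks from $b_1$ to $a_1$ in $\Gamma$. A tree is non-recursive iff its walk is a simple path. It has support $D_0$ iff the walk uses the marked arc. ∎

### C.2 Non-Recursive Queries

The lower bound of Theorem 15 was proved above. For the upper bound, the depth of every proof tree is at most the number of intensional predicates. This has two consequences.

First, skeletons of polynomial size suffice, by (4). Second, we can test in polynomial space whether a fact has a proof tree of depth at most $i$ over a given database, by recursively trying all ground rules.

In each case we guess a skeleton for $D'$ and check that all its open leaves are derivable from $D'$.

**ALL and NR.** No further check is needed. Attaching derivations to the open leaves gives a tree with support $D'$, and every proof tree is non-recursive.

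**MD.** Compute the minimal depth $h$ of a proof tree of $R(\bar t)$ over $D$. Check that the skeleton has depth at most $h$, and that each open leaf at depth $j$ has a proof tree over $D'$ of depth at most $h-j$. These conditions hold exactly when the skeleton extends to a minimal-depth tree with support $D'$.

**UN.** Check that internal nodes with equal labels have equal multisets of child labels. The skeleton of an unambiguous tree with support $D'$ passes this check.

Conversely, suppose that a skeleton passes. All its labels are derivable from $D'$. For each label of an internal node, select a ground rule that the skeleton uses for it. For every other intensional fact derivable from $D'$, select any ground rule with that head whose body facts are derivable from $D'$.

These choices are acyclic because the program is non-recursive. They use no database fact outside $D'$, and they reach all of $D'$ along the branches of the skeleton. Lemma 3(2) gives an unambiguous tree with support $D'$.

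Each algorithm runs in nondeterministic polynomial space, so all four problems are in PSPACE. ∎
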